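# A Short Convergence Proof for Safe Zeroth-Order Convex Optimization Using a Proximal Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SZO-QQ method of Guo, Jiang, Kamgarpour and Ferrari-Trecate solves convex problems with black-box constraints by optimizing over a sequence of quadratic local feasible sets. Their main theorem says that the objective values converge to the minimum and that every accumulation point is optimal. We give a short, self-contained proof. After rescaling, each constrained subproblem is an unconstrained proximal step. If the objective values stalled above the minimum, the squared distance from the iterates to a suitable fixed point would therefore become negative. The argument needs no multipliers, active sets or limits of local feasible sets, and it proves convergence of the values under two of the four original assumptions. The same inequality yields an $O(1/k)$ rate and convergence of the whole sequence of iterates.

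## I. Introduction

When a physical system is tuned by experiment, its constraints are often known only through measurements, and violating them can cause damage. Safe zeroth-order methods address this setting by moving only within regions that the measurements certify as feasible. One such method is SZO-QQ, introduced by Guo et al. [1]. It bounds each constraint by a quadratic built from finite differences and solves the resulting Quadratically Constrained Quadratic Program (QCQP).

The main result of [1], formed by its Theorems 2 and 3, is convergence to the minimum for convex problems. The proof works at an accumulation point. It shows that the active set is nonempty, perturbs a better point to obtain a direction that strictly decreases the active constraints, and tracks the centers and radii of the local feasible balls along a subsequence. A later paper by the same authors [2] treats non-convex problems in terms of KKT pairs.

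The closest earlier method is the moving balls approximation of Auslender, Shefi and Teboulle [3], which uses subproblems of the same form with exact gradients. For convex problems, Bolte, Chen and Pauwels [4, Corollary 4] derive an $O(1/k)$ rate for it from a general theory of composite minimization. Higher-order and conic variants are studied in [5], [6]. The usual analysis in this line of work introduces multipliers for the subproblems and bounds them through a constraint qualification; see, e.g., [5, Lemma 4.2]. To apply it to SZO-QQ, one must also handle gradient errors, whose prescribed $O(1/k)$ bound is not summable.

We instead use two classical tools. The first is the max-type *improvement function*, which comes from Huard's method of centers [7] and is combined with proximal steps in, e.g., [8]. Its connection with QCQPs whose functions share one quadratic term appears in [9, Section 2.3]. The second is the three-point inequality of the proximal point method, which Güler [10] used to prove convergence of values without assuming that a minimizer exists. Our observation is that an SZO-QQ step is exactly a proximal step on a model of a suitably scaled improvement function. Everything we use is proved below.

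*Contributions:* The algorithm is left unchanged, and we provide:

1. a proof of the main result of [1] from a single distance inequality (Lemma 2);
2. a stronger statement, in which the constraint qualification at an accumulation point is dropped and boundedness serves only to ensure that accumulation points exist (Theorem 2);
3. as by-products, an $O(1/k)$ rate, a suboptimality bound at termination and convergence of the iterates (Theorems 3 and 4). The last two questions are left open in [1, Section VI and footnote 1].

*Notations:* The Euclidean norm is $\|\cdot\|$, the coordinate vectors of $\mathbb R^d$ are $e_1,\dots,e_d$, and $\mathbb Z_1^m=\{1,\dots,m\}$. We read $1/0$ as $+\infty$.

## II. Problem Formulation

Let $f_0,\dots,f_m:\mathbb R^d\to\mathbb R$ be convex, and consider

$$
\min_{x\in\Omega} f_0(x),\qquad \Omega:=\{x: f_i(x)\le 0,\ i\in\mathbb Z_1^m\}. \tag{1}
$$

Write $f^*:=\inf_\Omega f_0$, which may equal $-\infty$. The objective is known, while the constraints are accessed through their values. In [1] the objective is made linear by an epigraph reformulation. We need linearity only in Theorem 3.

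The following assumptions come from [1].

**Assumption 1.** For each $i\in\mathbb Z_1^m$, the function $f_i$ is differentiable and there are known constants $L_i,M_i>0$ such that, for all $x,y\in\mathbb R^d$,

$$
|f_i(x)-f_i(y)|\le L_i\|x-y\|,\qquad \|\nabla f_i(x)-\nabla f_i(y)\|\le M_i\|x-y\|.
$$

We set $L_{\max}:=\max_i L_i$.

**Assumption 2.** The initial point $x_0$ is strictly feasible: $\max_{i\in\mathbb Z_1^m}f_i(x_0)<0$.

**Assumption 3.** For some $\beta\ge f_0(x_0)$, the set $\mathcal P_\beta:=\{x\in\Omega:f_0(x)\le\beta\}$ is bounded.

**Remark 1.** In [1], Assumption 1 is also imposed on $f_0$, and a fourth assumption requires the active constraints to have nonzero gradients at some accumulation point. We use neither condition.

## III. The Zeroth-Order Algorithm

This section recalls SZO-QQ and checks that it is well defined. The estimates are essentially those of [1] and [11], and we include their proofs for completeness.

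At a strictly feasible point $x_k$, $k\ge0$, the method sets

$$
l_k:=\min_{i\in\mathbb Z_1^m}\frac{-f_i(x_k)}{L_{\max}},\qquad \nu_k:=\min\Big\{\frac{2l_k}{\sqrt d},\frac1k\Big\},
$$

and forms the affine models

$$
a_{i,k}(x):=f_i(x_k)+g_{i,k}^\top(x-x_k),\qquad 
g_{i,k}:=\sum_{j=1}^d\frac{f_i(x_k+\nu_ke_j)-f_i(x_k)}{\nu_k}\,e_j .
$$

The quantity $\varepsilon_k:=\sqrt d\,\nu_k/2$ satisfies

$$
0<\varepsilon_k\le\min\Big\{l_k,\frac{\sqrt d}{2k}\Big\}. \tag{2}
$$

**Lemma 1.** *Under Assumption 1, for all $x\in\mathbb R^d$ and $i\in\mathbb Z_1^m$, with $r=\|x-x_k\|$,*

$$
-M_i\varepsilon_k r\ \le\ f_i(x)-a_{i,k}(x)\ \le\ M_i\varepsilon_k r+\tfrac12M_ir^2. \tag{3}
$$

**Proof.** Convexity and the Lipschitz continuity of $\nabla f_i$ give

$$
0\le f_i(x)-f_i(x_k)-\nabla f_i(x_k)^\top(x-x_k)\le\tfrac12M_ir^2 .
$$

Taking $x=x_k+\nu_ke_j$ shows that each coordinate of $g_{i,k}-\nabla f_i(x_k)$ lies in $[0,M_i\nu_k/2]$. Hence $\|g_{i,k}-\nabla f_i(x_k)\|\le M_i\varepsilon_k$. Replacing $\nabla f_i(x_k)$ by $g_{i,k}$ thus changes the middle expression by at most $M_i\varepsilon_kr$. ∎

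### A. Local feasible sets

The local feasible set at $x_k$ is

$$
\mathcal S_k:=\{x:\ a_{i,k}(x)+2M_i\|x-x_k\|^2\le0,\ i\in\mathbb Z_1^m\}. \tag{4}
$$

(Equation (8) of [1] prints $x_0$ in place of $x_k$; the proofs there use $x_k$.)

**Theorem 1** (cf. [1, Theorem 1]). *Under Assumption 1, if $x_k$ is strictly feasible, then so is every point of $\mathcal S_k$.*

**Proof.** Let $x\in\mathcal S_k$, $r=\|x-x_k\|$ and $i\in\mathbb Z_1^m$. If $r<l_k$, then $f_i(x)\le f_i(x_k)+L_{\max}r<0$. Otherwise $r\ge\varepsilon_k>0$, and (3) and (4) give

$$
f_i(x)\le a_{i,k}(x)+\tfrac32M_ir^2\le-\tfrac12M_ir^2<0. \qquad ∎
$$

### B. The iteration

> **Algorithm 1** (SZO-QQ [1])
>
> **Input:** a strictly feasible $x_0$, a weight $\mu>0$, a tolerance $\xi>0$.
>
> For $k=0,1,2,\dots$:
> 1. Build $\mathcal S_k$ as in (4).
> 2. Set $x_{k+1}=\arg\min_{x\in\mathcal S_k}\ f_0(x)+\mu\|x-x_k\|^2$.
> 3. If $\|x_{k+1}-x_k\|\le\xi$, return $x_{k+1}$.

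The set $\mathcal S_k$ is compact and convex and contains $x_k$, so Step 2 has a unique solution. By Theorem 1 and induction, all iterates are defined and strictly feasible. Comparison with the candidate $x_k$ shows that the optimal value $v_k$ of Step 2 satisfies

$$
v_k:=f_0(x_{k+1})+\mu\|x_{k+1}-x_k\|^2\le f_0(x_k). \tag{5}
$$

**Remark 2.** For $d\le3$, the step $\nu_k$ can exceed $l_k$, and the sample points $x_k+\nu_ke_j$ may then leave $\Omega$. Capping $\nu_k$ at $l_k$ prevents this. Our proofs use the rule for $\nu_k$ only through (2), so they cover both the original rule and the capped one.

## IV. Convergence Analysis

We first study the infinite sequence obtained by omitting Step 3, which is the case called $\xi=0$ in [1]. We then turn to finitely many iterations.

### A. Convergence of the objective values to the minimum

The next statement contains Theorems 2 and 3 of [1].

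**Theorem 2.** *Under Assumptions 1 and 2:*

1. *the values $f_0(x_k)$ are non-increasing and converge to $f^*$;*
2. *every accumulation point $x_c$ of $\{x_k\}$ solves (1), and $\lim_k f_0(x_k)=f_0(x_c)>-\infty$;*
3. *if Assumption 3 also holds, an accumulation point exists.*

The proof uses the scaled improvement function

$$
H(z;t):=\max\Big\{\frac{f_0(z)-t}{\mu},\ \frac{f_1(z)}{2M_1},\ \dots,\ \frac{f_m(z)}{2M_m}\Big\}.
$$

It is negative exactly when $z$ is strictly feasible and $f_0(z)<t$. The following lemma says that, up to the gradient error, each step approaches every strictly feasible point that is better than the new iterate.

**Lemma 2.** *Under Assumptions 1 and 2, for all $k\ge0$, $z\in\mathbb R^d$ and $t\le f_0(x_{k+1})$,*

$$
\|x_{k+1}-z\|^2\le\|x_k-z\|^2+H(z;t)+\frac{\varepsilon_k}{2}\|x_k-z\|. \tag{6}
$$

**Proof.** Scale the objective and the constraints of Step 2 so that they share the term $\|x-x_k\|^2$, and take their maximum:

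$$
\Phi(x):=\|x-x_k\|^2+\max\Big\{\frac{f_0(x)-v_k}{\mu},\ \frac{a_{1,k}(x)}{2M_1},\ \dots,\ \frac{a_{m,k}(x)}{2M_m}\Big\}.
$$

On $\mathcal S_k$, the first entry gives $\Phi\ge0$, because $v_k$ is the optimal value of Step 2. Outside $\mathcal S_k$, some inequality in (4) fails, so $\Phi>0$. Also $\Phi(x_{k+1})=0$. Thus $x_{k+1}$ minimizes $\Phi$ over all of $\mathbb R^d$.

Since $\Phi$ is $\|\cdot-x_k\|^2$ plus a convex function, for $0<\theta<1$ we have

$$
0\le\Phi\big(\theta z+(1-\theta)x_{k+1}\big)\le\theta\,\Phi(z)-\theta(1-\theta)\|x_{k+1}-z\|^2 .
$$

Dividing by $\theta$ and letting $\theta\to0$ gives $\|x_{k+1}-z\|^2\le\Phi(z)$. Finally, $v_k\ge t$ by (5), and $a_{i,k}(z)\le f_i(z)+M_i\varepsilon_k\|x_k-z\|$ by (3). Hence $\Phi(z)$ is at most the right-hand side of (6). ∎

**Proof of Theorem 2.** By (5) and feasibility, $f_0(x_k)$ is non-increasing with a limit $\bar f\ge f^*$. Suppose that $\bar f>f^*$, and pick $y\in\Omega$ with $f_0(y)<\bar f$. By convexity, for small $s>0$ the point $z=(1-s)y+sx_0$ is strictly feasible and has $f_0(z)<\bar f$. Thus $c:=-H(z;\bar f)>0$. With $r_k:=\|x_k-z\|$, Lemma 2 gives

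$$
r_{k+1}^2\le r_k^2-c+\tfrac12\varepsilon_kr_k\qquad(k\ge0). \tag{7}
$$

In particular $r_{k+1}\le r_k+\varepsilon_k/4$. Since $\varepsilon_k=O(1/k)$, we get $r_k=O(\log k)$, and so $\varepsilon_kr_k\to0$. Then (7) gives $r_{k+1}^2\le r_k^2-c/2$ for all large $k$, which contradicts $r_k^2\ge0$. This proves point 1.

Point 2 follows because $\Omega$ is closed and $f_0$ is continuous. Point 3 follows because all iterates lie in the bounded set $\mathcal P_\beta$. ∎

The proof of the main result is now complete. The remaining theorems are supplements, derived from Lemma 2 in the Appendix. The first shows that, in the setting of [1], there is only one accumulation point.

**Theorem 3.** *Under Assumptions 1–3, if $f_0$ is linear, then the whole sequence $\{x_k\}$ converges to a solution of (1).*

### B. Computational complexity

Under Assumption 3, the set $\mathcal P_\beta$ is compact and contains a solution of (1). Let $D$ be its diameter and put $\delta_k:=f_0(x_k)-f^*$. As in [1, Theorem 4], summing (5) gives

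$$
\mu\sum_{k\ge0}\|x_{k+1}-x_k\|^2\le\delta_0 .
$$

Hence the increments tend to zero, and the test in Step 3 first succeeds at an index $K\le\delta_0/(\mu\xi^2)$.

This bounds the number of iterations, and the next theorem bounds the error. If $\delta_0=0$, the sequence is constant and optimal. Otherwise define

$$
\kappa:=\min\Big\{\frac1{2\mu},\ \min_{i\in\mathbb Z_1^m}\frac{-f_i(x_0)}{4M_i\delta_0}\Big\}>0 .
$$

**Theorem 4.** *Under Assumptions 1–3, if $\delta_0>0$, then for all $n\ge1$,*

$$
f_0(x_{2n})-f^*\le\frac{D^2+\sqrt d\,D/4}{\kappa\,n}. \tag{8}
$$

*Moreover, the point $x_{K+1}$ returned by Algorithm 1 satisfies*

$$
f_0(x_{K+1})-f^*\le\frac{D}{\kappa}\Big(2\xi+\frac{\varepsilon_K}{2}\Big). \tag{9}
$$

## V. Conclusions

All the functions in an SZO-QQ subproblem share the same quadratic term after scaling, so the subproblem is an unconstrained proximal step. The resulting distance inequality proves the convergence theorem of [1] in a few lines and under weaker assumptions. It also gives error bounds and convergence of the iterates. The analysis assumes exact function values and exact subproblem solutions, and extending it to noisy measurements is a natural next step.

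## Appendix

### A. Statement and proof of Lemma 3

**Lemma 3.** *Let Assumptions 1–3 hold with $\delta_0>0$. Let $x^*$ be any solution of (1), and set*

$$
z_j:=x^*+\frac{\delta_j}{2\delta_0}(x_0-x^*).
$$

*Then $z_j\in\mathcal P_\beta$ and, for $0\le k<j$,*

$$
\kappa\delta_j\le\|x_k-z_j\|^2-\|x_{k+1}-z_j\|^2+\frac{\varepsilon_k}{2}\|x_k-z_j\|. \tag{10}
$$

**Proof.** Since $0\le\delta_j\le\delta_0$, the point $z_j$ lies on the segment from $x^*$ to $x_0$, and hence in $\mathcal P_\beta$. Convexity gives

$$
f_0(z_j)\le f_0(x_j)-\frac{\delta_j}{2},\qquad f_i(z_j)\le\frac{\delta_j}{2\delta_0}f_i(x_0)\quad(i\in\mathbb Z_1^m).
$$

Therefore $H(z_j;f_0(x_j))\le-\kappa\delta_j$. Apply Lemma 2 with $z=z_j$ and $t=f_0(x_j)\le f_0(x_{k+1})$. ∎

### B. Proof of Theorem 3

We may assume $\delta_0>0$, so that $f_0(x)=p^\top x$ with $p\ne0$. By the definition of $l_k$ and Assumption 1, the point $x_k-l_kp/\|p\|$ is feasible. Its objective value is thus at least $f^*$, which gives

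$$
\varepsilon_k\le l_k\le\delta_k/\|p\|. \tag{11}
$$

By Theorem 2, we can take $x^*$ in Lemma 3 to be an accumulation point of $\{x_k\}$. Define

$$
V_k:=\|x_k-z_k\|+B\delta_k,\qquad B:=\frac{D}{2\delta_0}+\frac1{4\|p\|}.
$$

We claim that $V_k\le2\kappa\|p\|$ implies $V_{k+1}\le V_k$. Put $\Delta:=\delta_k-\delta_{k+1}\in[0,\delta_k]$ and $\rho:=\|x_k-z_{k+1}\|$. The triangle inequality gives

$$
\rho\le\|x_k-z_k\|+\frac{D\Delta}{2\delta_0}\le V_k\le2\kappa\|p\|. \tag{12}
$$

Using (10) with $j=k+1$, together with (11) and (12), we obtain

$$
\|x_{k+1}-z_{k+1}\|^2\le\rho^2-\kappa\delta_{k+1}+\frac{\rho\,\delta_k}{2\|p\|}
\le\rho^2+\frac{\rho\,\Delta}{2\|p\|}\le\Big(\rho+\frac{\Delta}{4\|p\|}\Big)^2 .
$$

With the first inequality in (12), this gives $\|x_{k+1}-z_{k+1}\|\le\|x_k-z_k\|+B\Delta$, which is the claim.

By Theorem 2, $\delta_k\to0$, and so $z_k\to x^*$. Hence $V_k\to0$ along a subsequence on which $x_k\to x^*$. By the claim, $V_k$ is eventually non-increasing, so $V_k\to0$ along the whole sequence. Therefore $x_k\to x^*$. ∎

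### C. Proof of Theorem 4

All the points in (10) lie in $\mathcal P_\beta$, so all the distances there are at most $D$. Take $j=2n$ and sum over $k=n,\dots,2n-1$. The squared distances telescope, and $\varepsilon_k\le\sqrt d/(2n)$ for these $k$. Thus $n\kappa\delta_{2n}\le D^2+\sqrt d\,D/4$, which is (8).

For (9), take $k=K$ and $j=K+1$ in (10). The difference of squares is at most $2D\|x_{K+1}-x_K\|\le2D\xi$, and the last term is at most $D\varepsilon_K/2$. ∎
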